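# Non-Adaptive Bradley–Terry–Luce Ranking with Workers of Arbitrary Reliability: How Many Answers per Worker Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ranking of $N$ objects from pairwise comparisons made by Bradley–Terry–Luce workers, each of whom evaluates at most $m$ pairs. Qualities are i.i.d., with a known density on $[0,1]$ that is bounded above and away from zero. Reliabilities are arbitrary numbers in a known positive interval, and may depend on the qualities and on the assignment. Let the accuracy $\epsilon$ be small and let $N\ge\epsilon^{-5}$. If no worker is shown an object twice, we prove that the non-adaptive complexity of PAC ranking is, for every fixed $m$,
$$\Theta\big(N\,\epsilon^{-2-m/(2^m-1)}\log N\big).$$
The usual complexity $\Theta(N\epsilon^{-2}\log N)$ is thus lost at every fixed workload. Whether or not objects may be shown twice, the smallest workload that restores it has order $\log\log(1/\epsilon)$. With two stages, two pairs per worker suffice for complexity $O(N\epsilon^{-2}\log N)$.

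## 1 Introduction and related work

We consider a requester who wants to order many objects and can only ask human workers which of two objects is better. The answers are noisy, and the noise level changes from worker to worker. Moreover, a typical worker answers only a few questions, so that her noise level cannot be measured accurately.

For identical workers the problem is well understood in the $(\epsilon,\delta)$-PAC framework [3], [4]. In particular, Christoforou et al. [2] obtain an $\epsilon$-quality ranking from $O(N\epsilon^{-2}\log(N/\delta))$ comparisons allocated in a single stage. Nordio, Tarable and Leonardi [1] extend this guarantee to heterogeneous workers, where a worker of reliability $\rho$ prefers object $i$ to object $j$ with probability $F(\rho(q_i-q_j))$. Their proof inverts the average response $G(d)=\int F(\rho d)f_\rho(\rho)\,\mathrm d\rho$. It therefore treats reliabilities as draws from a known law, unrelated to the objects being judged.

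This independence is a strong assumption. Workers choose their own tasks, and the care they take depends on what they are shown. Even the two-stage protocol of [1] deliberately gives the closest pairs to the best workers. Other works treat reliabilities as deterministic parameters and estimate them jointly with the qualities [5]–[7], which requires many answers per worker. Adaptive selection of good workers is studied in [8]. The semi-random adversary of [9] changes the comparison graph but not the noise. Aiyer and Shao [10] consider users with different utilities and a common known noise level. They show by moment matching that $\Theta(\log(1/\epsilon))$ repetitions of a pair per user are needed to rank by average utility.

Unknown reliabilities are incidental parameters in the sense of Neyman and Scott [11]. In binary choice models, methods that use only sign information converge at a cube-root rate [12], [13], and the parametric rate is often unattainable [14]. Bonhomme [15] removes incidental parameters through exact moment conditions. Dhaene and Weidner [16] introduce approximate ones, and observe that these improve as the number of possible outcomes grows. The gauges used below are approximate moment conditions of this kind. To our knowledge, the complexity of ranking with arbitrary reliabilities and a limited workload has not been determined.

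Our results concern the Bradley–Terry–Luce (BTL) model under the assumptions of Section 2: i.i.d. qualities with a known density, bounded reliabilities that may depend on the qualities, small $\epsilon$, and $N\ge\epsilon^{-5}$. The contributions are the following.

- We find the single-stage complexity, up to constants, when each worker evaluates at most $m$ disjoint pairs and $m$ is fixed. The exponent of $1/\epsilon$ is $2+m/(2^m-1)$, that is,
$$3,\quad \tfrac83,\quad \tfrac{17}7,\quad \tfrac{34}{15},\quad \tfrac{67}{31},\quad\dots$$
It starts at the cube-root value and approaches the parametric value without reaching it.
- We show that a workload of order $\log\log(1/\epsilon)$ is necessary and sufficient for single-stage complexity $O(N\epsilon^{-2}\log N)$. The necessity holds even if a worker may see an object several times.
- We show that two stages attain $O(N\epsilon^{-2}\log N)$ with only two pairs per worker. The second stage compares objects whose first-stage estimates are close, as proposed in [1]. At this workload, it gains a factor of order $\epsilon^{-2/3}$ over every single-stage algorithm that uses disjoint pairs.

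Section 2 describes the model and Section 3 gives the lower bounds. Section 4 presents the single-stage algorithm and the main theorem, and Section 5 treats two stages. Section 6 concludes. The proofs are in the appendices.

### 1.1 Mathematical notation

Boldface letters denote vectors, and $\log$ is the natural logarithm. The positive constants $c,C$ may change from line to line. All constants depend only on the parameters $a,b,f_{\min},f_{\max}$ of Section 2.

Besides the Chernoff and Hoeffding bounds, we use three classical inequalities.

- *Dvoretzky–Kiefer–Wolfowitz.* The empirical distribution function of $k$ i.i.d. samples is uniformly within $t$ of the true one, except with probability $2e^{-2kt^2}$.
- *Bretagnolle–Huber.* For any laws $P,P'$ and any event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.
- *Markov brothers.* A polynomial $Q$ of degree at most $k$ satisfies $\sup|Q'|\le(2k^2/l)\sup|Q|$ on any interval of length $l$.

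## 2 System description

The qualities $q_1,\dots,q_N$ are i.i.d., with a known density $f_q$ on $[0,1]$ and distribution function $F_q$. We assume $0<f_{\min}\le f_q\le f_{\max}<\infty$. A ranking is *$\epsilon$-quality* if it places $i$ before $j$ whenever $q_i>q_j+\epsilon$.

Worker $k$ has an unknown reliability $\rho_k\in[a,b]$, where $0<a<b$ are known. She receives a *batch* of at most $m$ pairs, and we call $m$ the *workload*. For a pair $e=(i_e,j_e)$ of distinct objects, with distance $d_e=q_{i_e}-q_{j_e}$, she answers $w_e\in\{\pm1\}$ with probability
$$F(\rho_kw_ed_e),\qquad F(u)=\frac1{1+e^{-u}}.$$
Answers are independent given the qualities and reliabilities. The answers to one batch therefore have law
$$\mathbb P(\mathbf w\mid\rho,\mathbf d)=\frac{e^{\rho\langle\mathbf w,\mathbf d\rangle/2}}{Z(\rho,\mathbf d)},\qquad Z(\rho,\mathbf d)=\prod_e2\cosh\frac{\rho d_e}2.\tag{1}$$
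A batch is a *matching* if no object appears in it twice.

A *single-stage*, or non-adaptive, algorithm chooses a list of batches, called the design. The design may be random but is independent of $\mathbf q$. The algorithm then collects the answers and outputs a ranking. Its *complexity* is the largest total number of comparisons that it may request. It is *$(\epsilon,\delta)$-PAC* if
$$\mathbb E_{\mathbf q,\,\mathrm{design}}\Big[\sup_{\boldsymbol\rho}\ \mathbb P\big(\text{the output is not }\epsilon\text{-quality}\mid\mathbf q,\mathrm{design},\boldsymbol\rho\big)\Big]\le\delta,\tag{2}$$
where each $\rho_k$ ranges over $[a,b]$.

Thus the guarantee must hold for all reliabilities, and is averaged only over the qualities and the design. The position of the supremum matters. It lets the reliabilities depend on the qualities and on the design, and this is what separates our setting from that of [1].

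Let $T_m$ be the least complexity of a single-stage $(\epsilon,\delta)$-PAC algorithm with workload $m$ whose batches are matchings. Let $T_m^\circ\le T_m$ be the same quantity for unrestricted batches. We write
$$T_\star=\frac{N\log N}{\epsilon^2},\qquad\theta_m=\frac m{2^m-1},\qquad n=2^m.$$
Throughout the paper we assume
$$0<\epsilon\le\epsilon_0,\qquad N\ge\epsilon^{-5},\qquad 1/N\le\delta\le1/2,\tag{3}$$
where $\epsilon_0$ is a sufficiently small constant.

## 3 Lower bounds on the complexity

By (1), the probabilities of the answers to a batch are, up to a common factor, exponential functions of $\rho$. There are at most $2^m$ of them. If they are far from linearly dependent, any small change of the qualities can be cancelled exactly by changing the distribution of $\rho$. The batch then carries no information about the qualities at scale $\epsilon$.

For a matching, near dependence is measured by the product of the $2^m-1$ nonempty subset sums of the signed distances. This product is of order $\epsilon$ when all $m$ distances are of order $\epsilon^{1/(2^m-1)}$, an event with probability of order $\epsilon^{\theta_m}$. We show that all other near dependences together are no more likely, up to a constant.

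**Proposition 1.** *Under (3), for every $m\ge1$,*
$$T_m\ge e^{-Cm^2}\,T_\star\,\epsilon^{-\theta_m},\tag{4}$$
$$T_m^\circ\ge c\,T_\star\max\big\{1,\ e^{-Cm}\epsilon^{-1/(2^m-1)}\big\}.\tag{5}$$

*Proof.* See Appendix A.

## 4 A ranking algorithm for arbitrary reliabilities

The algorithm first locates a small set of *anchor* objects. These play the role of the hubs in [2, Example 4.2]. Every other object is then compared with anchors, by workers who also evaluate some *reference pairs* made of two anchors. The reference answers serve to cancel the worker's reliability without estimating it. Anchors are located with accuracy
$$\xi=\epsilon^{9/8}.$$

### 4.1 Gauges

Let $\mathbf d\in[-1,1]^M$ be the distances of $M\ge0$ reference pairs, and let $\mathbf v\in\{\pm1\}^M$ be the answers to them. Given two functions $g_\pm:\{\pm1\}^M\to[0,1]$, put
$$G_\pm(\rho)=\sum_{\mathbf v}g_\pm(\mathbf v)\,\mathbb P(\mathbf v\mid\rho,\mathbf d).$$
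For $y\in[-1,1]$, we call $(g_+,g_-)$ a *gauge of efficiency $\alpha$* for $(y,\mathbf d)$ if, for all $\rho\in[a,b]$,
$$G_+(\rho)\ge\alpha,\qquad\Big|\log\frac{G_-(\rho)}{G_+(\rho)}-\rho y\Big|\le\frac{a\epsilon}{40}.\tag{6}$$
Suppose that the same worker answers $w_0$ on one further pair. Define
$$h(w_0,\mathbf v)=\begin{cases}g_+(\mathbf v)&\text{if }w_0=1,\\-g_-(\mathbf v)&\text{if }w_0=-1.\end{cases}\tag{7}$$
This statistic tests whether the distance of that pair is above or below $y$.

**Lemma 1.** *Let $(g_+,g_-)$ be a gauge of efficiency $\alpha$ for $(y,\mathbf d)$, and assume $160\,bM\xi\le a\epsilon$. Let each true reference distance be within $2\xi$ of the corresponding entry of $\mathbf d$, and let the further pair have distance $d_0$. Then, for every $\rho\in[a,b]$,*
$$\mathbb Eh\ge c\alpha\epsilon\ \text{ if }d_0\ge y+\tfrac\epsilon{10},\qquad\mathbb Eh\le-c\alpha\epsilon\ \text{ if }d_0\le y-\tfrac\epsilon{10}.$$

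### 4.2 Two families of gauges

The first family uses short distances that grow geometrically. Let $M=m-1$, and set
$$\eta_0=\frac{\min\{1,a/500\}}b,\qquad\eta=\eta_0\,\epsilon^{1/(n-1)},\qquad\ell=4^{-m}\eta.$$
We call $(y,\mathbf d)$ a *ladder* if $|y|\in[\ell,2\ell]$ and $|d_e|\in[4^e\ell,\,2\cdot4^e\ell]$ for $e=1,\dots,M$.

**Lemma 2.** *Every ladder has a gauge of efficiency $e^{-Cm}$.*

This gauge is the divided difference over the $2^m$ exponents in (1). Its bias has order $\eta^{2^m-1}$, so each additional answer more than doubles the order of cancellation.

The second family uses typical distances and a larger workload. Set
$$r=\lceil\log(1/\epsilon)\rceil,\qquad\Omega=r^{15},\qquad M=\lceil C_1\log r\rceil,\qquad c_0=f_{\min}/400,$$
where $C_1$ is a large constant. We call $\mathbf d\in[-1,1]^M$ *spread* if
$$\sum_{e=1}^M\sin^2\frac{\omega d_e}2\ge c_0M\min\{1,\omega^2\}\qquad\text{for all }|\omega|\le\Omega.\tag{8}$$

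**Lemma 3.** *If $\mathbf d$ is spread, then $(y,\mathbf d)$ has a gauge of efficiency $c$ for every $y\in[-1,1]$.*

Lemmas 1–3 are proved in Appendix B.

### 4.3 The algorithm

The parameters are integers $M\ge0$, $M'\ge1$ and $R\ge1$, and a set $\mathcal U\subseteq[-1,1]^{M+1}$ with a gauge chosen for each of its points. The workload is $M+M'$.

**Design.**

1. Set aside $2M+M'$ disjoint groups of $n_A=\lceil C\xi^{-2}\log N\rceil$ anchors. Within each group, give every pair to $\lceil C\xi^{-2}\log N\rceil$ workers, each of whom evaluates only that pair.
2. Call the remaining objects *targets*, and split them into blocks of $M'$ objects. The last block may be smaller.
3. Create $R$ independent batches for each block. For each batch, draw one anchor uniformly from each group. Pair the first $2M$ anchors to form the reference pairs, and pair each target with one of the other anchors.

All these batches are matchings.

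**Estimation.**

4. Let $W_j$ be the number of anchors in its group that anchor $j$ beats by majority. Set $\widehat q_j=F_q^{-1}(W_j/n_A)$.
5. Consider each target $i$ and each threshold $x\in\frac\epsilon8\mathbb Z\cap[0,1]$. In a batch containing the pair $(i,j)$, compute $y=x-\widehat q_j$ and the estimated reference distances $\widehat{\mathbf d}$. If $(y,\widehat{\mathbf d})\in\mathcal U$, evaluate (7) with the gauge for $(y,\widehat{\mathbf d})$, where $w_0$ is the answer on $(i,j)$. Let $H_i(x)$ be the sum of these values.
6. Let $\widehat q_i$ be the largest threshold $x$ with $H_i(x)>0$, or $0$ if there is none. Rank all objects by decreasing $\widehat q$.

### 4.4 Theoretical guarantees

**Proposition 2.** *There is a constant $C_0$ with the following property. Under (3), the algorithm can be run with workload at most $m$ and with complexity at most*

*(i) $e^{Cm^2}T_\star\,\epsilon^{-\theta_m}$, if $m<C_0\log\log(1/\epsilon)$;*

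*(ii) $C\,T_\star$, if $m\ge C_0\log\log(1/\epsilon)$.*

*In both cases $\|\widehat{\mathbf q}-\mathbf q\|_\infty\le\epsilon/4$, except with probability $N^{-2}$ in the sense of (2).*

*Proof.* See Appendix C.

Estimates of this accuracy induce an $\epsilon$-quality ranking. Propositions 1 and 2 therefore give our main result.

**Theorem.** *Consider the BTL model of Section 2 under (3).*

*(a) For every $m\ge1$,*
$$e^{-Cm^2}\ \le\ \frac{T_m}{N\,\epsilon^{-2-m/(2^m-1)}\log N}\ \le\ e^{Cm^2}.$$

*(b) If $m\ge C_0\log\log(1/\epsilon)$, then $cT_\star\le T_m^\circ\le T_m\le CT_\star$.*

*(c) If $m\le(1-\beta)\log_2\log(1/\epsilon)$ for some $\beta\in(0,1)$, then*
$$T_m\ge T_m^\circ\ge T_\star\exp\big((\log\tfrac1\epsilon)^\beta-C\log\log\tfrac1\epsilon\big).$$

Part (c) follows from (5), because $2^m-1\le(\log(1/\epsilon))^{1-\beta}$. For fixed $\beta$, its overhead exceeds every power of $\log(1/\epsilon)$ as $\epsilon\to0$.

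## 5 Two-stage algorithm

A single-stage design obtains ladders only by chance. A rough first stage allows the requester to construct them.

In a two-stage algorithm, a second list of batches is chosen after the first answers have been collected, and it is given to new workers. Their reliabilities in $[a,b]$ may depend on $\mathbf q$, on both lists and on the first-stage answers.

Let $\epsilon_1=\epsilon^{2/3}$, and let $\ell=\eta_0\epsilon^{1/3}/16$ be the ladder scale for $m=2$.

1. In the first stage, run the algorithm of Section 4 with workload $1$ and accuracy $\epsilon_1$, obtaining estimates $z_i$. In parallel, locate three groups of anchors with accuracy $\xi=\epsilon^{9/8}$, as in steps 1 and 4.
2. For each target $i$, choose an anchor $j$ of the first group with $|z_i-\widehat q_j|\in[5\ell/4,7\ell/4]$. From the other two groups, choose a reference pair with $|\widehat d_1|\in[4\ell,8\ell]$. Give the batch formed by $(i,j)$ and this pair to $\lceil C\epsilon^{-2}\log N\rceil$ workers. If no such choice exists, declare failure.
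3. Apply steps 5 and 6 with ladder gauges, using only the thresholds with $|x-z_i|\le\epsilon_1$.

**Proposition 3.** *Under (3), this algorithm has workload $2$, uses only matchings, and has complexity at most $CT_\star$. It returns an $\epsilon$-quality ranking except with probability $1/N$.*

*Proof.* See Appendix D.

By (4), a single-stage algorithm with the same workload that uses only matchings needs $cT_\star\epsilon^{-2/3}$ comparisons.

## 6 Conclusion

We have determined the cost of dropping the assumption that reliabilities are unrelated to the objects, for BTL workers in the regime (3). With $m$ disjoint pairs per worker, single-stage ranking costs an extra factor of order $\epsilon^{-m/(2^m-1)}$. The factor disappears when the workload reaches order $\log\log(1/\epsilon)$, or when a second stage is allowed and $m\ge2$.

Several questions remain. Our proofs use the exponential form (1) and do not cover the Thurstone model. For unrestricted batches and fixed $m$, we only place the excess exponent between $1/(2^m-1)$ and $m/(2^m-1)$. Finally, the lower bounds cover uniformly random designs, whereas our upper bounds use a design built around anchors.

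## Appendix A: Proof of Proposition 1

Fix a batch of at most $m$ pairs. For each answer vector $\mathbf w$, the exponent $s_{\mathbf w}(\mathbf q)=\langle\mathbf w,\mathbf d\rangle/2$ is a linear form in $\mathbf q$. Let $\mathcal S$ be the set of distinct forms obtained in this way, so that $2\le|\mathcal S|\le n$. Define
$$\Pi_s(\mathbf q)=\prod_{s'\in\mathcal S\setminus\{s\}}\big(s(\mathbf q)-s'(\mathbf q)\big),\qquad\Pi(\mathbf q)=\min_{s\in\mathcal S}|\Pi_s(\mathbf q)|.$$
Each factor is a signed sum of some of the distances. It is therefore a nonzero linear form in $\mathbf q$ with integer coefficients.

In this appendix we write $\mathbb P(\mathbf w\mid\rho,\mathbf q)$ and $Z(\rho,\mathbf q)$ for the quantities in (1). Let $\mu_0$ be the uniform law on $[a,b]$.

### A.1 Hiding a change of the qualities

The next lemma uses a family biorthogonal to a set of exponentials, a standard device in moment problems [17].

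**Lemma A.1.** *There is $B=e^{Cmn}$ with the following property. If $\gamma>0$, $\|\mathbf q-\bar{\mathbf q}\|_\infty\le\gamma$ and $\Pi(\mathbf q)\ge B\gamma$, then some probability law $\mu$ on $[a,b]$ satisfies*
$$\int\mathbb P(\mathbf w\mid\rho,\mathbf q)\,\mathrm d\mu=\int\mathbb P(\mathbf w\mid\rho,\bar{\mathbf q})\,\mathrm d\mu_0\qquad\text{for all }\mathbf w.$$

*Proof.* The quantity
$$\Delta_s=\int\big[\mathbb P(\mathbf w\mid\rho,\bar{\mathbf q})-\mathbb P(\mathbf w\mid\rho,\mathbf q)\big]\,\mathrm d\mu_0$$
depends on $\mathbf w$ only through $s=s_{\mathbf w}$. Since $F'\le1/4$, we have $|\Delta_s|\le bm\gamma/2$. Define
$$\varphi(\rho)=\big((\rho-a)(b-\rho)\big)^n,\qquad\psi_s=\prod_{s'\ne s}\big(-\partial_\rho-s'(\mathbf q)\big)\,\varphi.$$
The function $\varphi$ vanishes to order $n$ at both endpoints. Integrating by parts at most $n-1$ times gives
$$\int\psi_se^{\rho t}\,\mathrm d\mu_0=\prod_{s'\ne s}\big(t-s'(\mathbf q)\big)\int\varphi e^{\rho t}\,\mathrm d\mu_0.$$
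This vanishes at $t=s'(\mathbf q)$ for every $s'\ne s$. Hence the function
$$\chi(\rho)=Z(\rho,\mathbf q)\sum_{s\in\mathcal S}\frac{\Delta_s\,\psi_s(\rho)}{\Pi_s(\mathbf q)\int\varphi(u)e^{us(\mathbf q)}\,\mathrm d\mu_0(u)}$$
satisfies $\int\chi(\rho)\,\mathbb P(\mathbf w\mid\rho,\mathbf q)\,\mathrm d\mu_0=\Delta_{s_{\mathbf w}}$ for every $\mathbf w$. Summing over $\mathbf w$ gives $\int\chi\,\mathrm d\mu_0=0$.

It remains to bound $\chi$. We have $|s(\mathbf q)|\le m/2$ and $Z\le2^me^{bm/2}$. The Markov brothers' inequality gives $\sup|\psi_s|\le(Cn^2)^n\sup\varphi$. Restricting the integral to the middle half of $[a,b]$ gives
$$\int\varphi(u)e^{us(\mathbf q)}\,\mathrm d\mu_0(u)\ge\tfrac12(3/4)^ne^{-bm/2}\sup\varphi.$$
Therefore $|\chi|\le e^{Cmn}\gamma/\Pi(\mathbf q)\le1$, and we may take $\mathrm d\mu=(1+\chi)\,\mathrm d\mu_0$. ∎

### A.2 Probability of a near dependence

The exponent $\theta_m$ below is the log canonical threshold of the arrangement of all subset-sum hyperplanes; see [18] for general arrangements. We give a direct proof, using a counting argument familiar from [19].

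**Lemma A.2.** *For all $t>0$, we have $\mathbb P(\Pi(\mathbf q)\le t)\le e^{Cm}t^{1/(n-1)}$. If the batch is a matching, then also $\mathbb P(\Pi(\mathbf q)\le t)\le e^{Cm^2}t^{\theta_m}$.*

*Proof.* We may assume $t\le1$. If $\Pi\le t$, then some difference $s-s'$ has absolute value at most $t^{1/(n-1)}$. There are at most $n^2$ such differences, and each has a density bounded by $f_{\max}$. This proves the first claim.

For the second claim, note that
$$\frac{\theta_{l+1}}{\theta_l}=\frac{(l+1)(2^l-1)}{l(2^{l+1}-1)}\le\frac34\qquad(l\ge1).\tag{9}$$
In particular $\theta_l$ is decreasing, so it suffices to treat a matching with exactly $m$ pairs.

Fix $\mathbf w$, and put $z_e=w_ed_e$ and $z_A=\sum_{e\in A}z_e$. Then
$$|\Pi_{s_{\mathbf w}}|=\prod_{\emptyset\ne A\subseteq\{1,\dots,m\}}|z_A|.$$
The $z_e$ are independent, with densities bounded by $f_{\max}$. By a union bound over $\mathbf w$, it suffices to prove
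$$\operatorname{vol}\Big\{\mathbf z\in\mathbb R^m:\prod_{A\ne\emptyset}|z_A|\le t\Big\}\le e^{Cm^2}t^{\theta_m}.\tag{10}$$

Given $\mathbf z$, choose sets $A_1,\dots,A_m$ greedily. The set $A_j$ minimizes $|z_A|$ among the sets whose indicator vector lies outside the span of the indicators of $A_1,\dots,A_{j-1}$. Then the numbers $x_j=|z_{A_j}|$ are nondecreasing.

A vector in a subspace of dimension $j-1$ is determined by $j-1$ suitably chosen coordinates. Such a subspace therefore contains at most $2^{j-1}-1$ nonzero $0/1$ vectors. Hence at most $2^{j-1}-1$ of the numbers $|z_A|$ are smaller than $x_j$, and so
$$\prod_{A\ne\emptyset}|z_A|\ge\prod_{j=1}^mx_j^{2^{j-1}}.$$

There are at most $2^{m^2}$ choices of $(A_1,\dots,A_m)$. For each of them, the linear map $\mathbf z\mapsto(z_{A_j})_j$ has a nonzero integer determinant. Accounting for signs, the volume in (10) is at most $2^{m^2+m}V$, where
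$$V=\operatorname{vol}\Big\{0\le x_1\le\dots\le x_m:\prod_jx_j^{2^{j-1}}\le t\Big\}.$$
Substitute $x_j=u_ju_{j+1}\cdots u_m$, with $u_1,\dots,u_{m-1}\in[0,1]$ and $u_m\ge0$. The Jacobian is $\prod_lu_l^{l-1}$, and the constraint becomes $\prod_lu_l^{2^l-1}\le t$. Integrating first over $u_m$ gives
$$V=\frac{t^{\theta_m}}m\prod_{l=1}^{m-1}\int_0^1u^{\,l-1-\theta_m(2^l-1)}\,\mathrm du=\frac{t^{\theta_m}}m\prod_{l=1}^{m-1}\frac1{l\,(1-\theta_m/\theta_l)}.$$
By (9), $V\le4^mt^{\theta_m}$. This proves (10). ∎

### A.3 Ranking inside small cells

Divide $[0,1]$ into cells of width $\gamma=1/\lfloor1/(4\epsilon)\rfloor\in[4\epsilon,8\epsilon]$. Let $\bar q_i$ be the centre of the cell containing $q_i$.

**Lemma A.3.** *Let $c_1=1/(256a^2)$, and condition on any value of $\bar{\mathbf q}$. Suppose that we observe a fixed list of at most $c_1T_\star$ comparisons, all made with reliability $a$. Then every decision rule outputs an $\epsilon$-quality ranking with probability at most $1/4$.*

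*Proof.* Put $D_0=4c_1\epsilon^{-2}\log N$. At least $N/2$ objects take part in at most $D_0$ comparisons each. Among them we can greedily select $N/(2(D_0+1))\ge N^{1/2}$ objects, no two of which are compared. The inequality uses $\epsilon^{-2}\le N^{2/5}$.

There are at most $N^{1/5}$ cells. The selected objects therefore contain at least $N^{1/2}/3$ disjoint couples whose two members share a cell. Reveal the qualities of all objects outside these couples. The couples, together with the answers that involve them, are now mutually independent.

Fix a couple $(i,j)$. Let $E^+$ be the event that $q_i$ lies in the top quarter of the cell and $q_j$ in the bottom quarter. Let $E^-$ be the reverse event. Each has probability at least $p_0=(f_{\min}/(4f_{\max}))^2$, and they force opposite orders in an $\epsilon$-quality ranking.

The divergence between Bernoulli laws with parameters $F(u)$ and $F(u')$ is at most $(u-u')^2/8$. By convexity, the laws of the couple's answers under $E^+$ and $E^-$ have divergence at most
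$$2D_0\,\frac{a^2\gamma^2}8\le64a^2c_1\log N=\tfrac14\log N.$$
By the Bretagnolle–Huber inequality, every rule misorders this couple with probability at least $p_0N^{-1/4}/2$.

The posterior factorizes over the couples. Hence the probability that all of them are ordered acceptably is at most the product of the individual optimal success probabilities. This product is at most $\exp(-p_0N^{1/4}/6)\le1/4$. ∎

### A.4 Conclusion of the proof

Condition on the design, and suppose that it has at most $T$ comparisons. Call a batch *masked* if $\Pi(\mathbf q')\ge B\gamma$ for every $\mathbf q'$ with the same cells as $\mathbf q$. Otherwise call it *exposed*. This classification depends on $\mathbf q$ only through $\bar{\mathbf q}$.

Given $\mathbf q$, choose the reliabilities independently as follows. An exposed batch has reliability $a$. A masked batch has a reliability drawn from the law $\mu$ of Lemma A.1. The supremum in (2) is at least the error probability under this choice.

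The answers to masked batches now have a law that depends only on $\bar{\mathbf q}$. A decision rule that is given $\bar{\mathbf q}$ can simulate them. Only the exposed comparisons carry further information.

Each $\Pi_s$ has at most $n-1$ factors. Each factor is bounded by $m$, and varies by at most $2m\gamma$ when the qualities move within their cells. Hence $\Pi$ varies by at most $2nm^{n-1}\gamma$, and an exposed batch satisfies $\Pi(\mathbf q)\le e^{Cmn}\epsilon$.

We have $n\theta_m\le2m$ and $n/(n-1)\le2$. By Lemma A.2, a batch is therefore exposed with probability at most
$$p=\begin{cases}e^{Cm^2}\epsilon^{\theta_m}&\text{for matchings},\\ \min\{1,\ e^{Cm}\epsilon^{1/(n-1)}\}&\text{in general}.\end{cases}$$
With probability at least $3/4$, there are at most $4pT$ exposed comparisons. If $4pT\le c_1T_\star$, Lemma A.3 then gives an error probability of at least $9/16>\delta$. Thus a PAC algorithm has $T>c_1T_\star/(4p)$, which proves (4) and (5). ∎

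## Appendix B: Proofs of Lemmas 1–3

Write $t_{\mathbf v}=\langle\mathbf v,\mathbf d\rangle/2$ and $Z=Z(\rho,\mathbf d)$, so that $\mathbb P(\mathbf v\mid\rho,\mathbf d)=e^{\rho t_{\mathbf v}}/Z$.

### B.1 Proof of Lemma 1

Let $G'_\pm$ be the expectations of $g_\pm$ under the true reference distances. The function $\log F$ is $1$-Lipschitz and $g_\pm\ge0$, so $|\log(G'_\pm/G_\pm)|\le2bM\xi$. By (6),
$$\mathbb Eh=F(\rho d_0)G'_+-F(-\rho d_0)G'_-=F(\rho d_0)\,G'_+\big(1-e^{-\rho(d_0-y)+\zeta}\big),$$
where $|\zeta|\le a\epsilon/40+4bM\xi\le a\epsilon/20$. Moreover $F(\rho d_0)G'_+\ge F(-b)\alpha/2$. The exponent is at most $-a\epsilon/20$ in the first case of the lemma, and at least $a\epsilon/20$ in the second. ∎

### B.2 Proof of Lemma 2

For $\mathbf w=(w_0,\mathbf v)$, let $s_{\mathbf w}=w_0y/2+t_{\mathbf v}$. In the sequence $|y|,|d_1|,\dots,|d_M|$, each term exceeds the sum of the previous ones, and the total is at most $\eta$.

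The $n$ nodes $s_{\mathbf w}$ are therefore distinct and lie in $[-\eta/2,\eta/2]$. They are ordered like binary numbers whose least significant digit is determined by $w_0$. In particular, $w_0$ alternates along the sorted nodes.

The divided-difference weights
$$\beta_{\mathbf w}=\prod_{\mathbf w'\ne\mathbf w}(s_{\mathbf w}-s_{\mathbf w'})^{-1}$$
also alternate in sign. Hence $w_0\beta_{\mathbf w}$ has a constant sign. Define
$$g_\pm(\mathbf v)=\frac{|\beta_{(\pm1,\mathbf v)}|}{\sum_{\mathbf w}|\beta_{\mathbf w}|}.$$
Since $\sum_{\mathbf w}\beta_{\mathbf w}=0$, each of $g_+$ and $g_-$ sums to $1/2$. Every $\mathbf v$ has probability at least $F(-b)^M$, so $G_+\ge\frac12F(-b)^M\ge e^{-Cm}$.

Now put
$$X_\pm=\sum_{\mathbf v}g_\pm(\mathbf v)e^{\rho s_{(\pm1,\mathbf v)}}=e^{\pm\rho y/2}ZG_\pm.$$
By the mean value theorem for divided differences,
$$\sum_{\mathbf w}\beta_{\mathbf w}e^{\rho s_{\mathbf w}}=\frac{\rho^{n-1}e^{\rho\zeta}}{(n-1)!}\qquad\text{for some }|\zeta|\le\eta/2.$$
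Also $|\beta_{\mathbf w}|\ge\eta^{-(n-1)}$. Thus $|X_+-X_-|\le(b\eta)^{n-1}e^{b\eta/2}$, while $X_+\ge\frac12e^{-b\eta/2}$. Since $b\eta_0\le\min\{1,a/500\}$,
$$\Big|e^{-\rho y}\frac{G_-}{G_+}-1\Big|=\Big|\frac{X_-}{X_+}-1\Big|\le2e\,(b\eta_0)^{n-1}\epsilon\le\frac{a\epsilon}{80}.$$
This implies (6). ∎

### B.3 Proof of Lemma 3

The proof uses the fact that signed sums of $M$ typical numbers are dense at a scale exponentially small in $M$, as in [20]. Such dense points support positive quadrature rules of high degree, as in [21]. We prove the versions that we need.

Let $\tau=r^{-5}$, so that $\Omega=\tau^{-3}$. Let $\kappa$ be the density of the sum of four independent uniform variables on $[-\tau/4,\tau/4]$. It is supported in $[-\tau,\tau]$, and its Fourier transform is bounded by $\min\{1,(4/(\tau\omega))^4\}$. Define
$$D(t)=\sum_{\mathbf v}\kappa(t-t_{\mathbf v}),\qquad D_j=\min_{t\in[j-1,\,j+2]}D(t)\quad(j\in\mathbb Z).$$

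**Step 1: density of the nodes.** We claim that
$$\frac1Z\sum_jD_je^{\rho j}\ge c\qquad\text{for all }\rho\in[a,b].\tag{11}$$
Let $\phi$ be the characteristic function of $t_{\mathbf v}$ under $\mathbb P(\cdot\mid\rho,\mathbf d)$. For $|\omega|\le\Omega$, condition (8) gives
$$|\phi(\omega)|^2=\prod_e\Big(1-4F(\rho d_e)F(-\rho d_e)\sin^2\frac{\omega d_e}2\Big)\le e^{-cM\min\{1,\omega^2\}},$$
where $c$ does not depend on $C_1$. Consider the probability density
$$f_\rho(t)=\sum_{\mathbf v}\mathbb P(\mathbf v\mid\rho,\mathbf d)\,\kappa(t-t_{\mathbf v}).$$
Apply Fourier inversion, splitting the integral at $|\omega|=1$ and $|\omega|=\Omega$. For $C_1$ large enough, we obtain
$$\sup_t|f_\rho'(t)|\le C\big(M^{-1}+\Omega^2e^{-cM}+\tau^{-4}\Omega^{-2}\big)\le C/M.$$

The variance of $f_\rho$ is at most $M$. By Chebyshev's inequality, some interval of length $3\sqrt M$ has mass at least $1/2$. Hence $f_\rho\ge1/(6\sqrt M)$ at some point. By the derivative bound, $f_\rho\ge1/(12\sqrt M)$ on an interval $J$ of length $c\sqrt M$.

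Since $M\to\infty$ as $\epsilon\to0$, there are at least $c\sqrt M$ integers $j$ with $[j-1,j+2]\subseteq J$. We also have $f_\rho(t)\le e^{b\tau}e^{\rho t}D(t)/Z$. Each such $j$ therefore contributes at least $c/\sqrt M$ to the left side of (11), which proves the claim.

**Step 2: quadrature.** Suppose that $D_j>0$, and let $W\subseteq[j-1,j+2]$ be an interval of length $1$. Let $W^\tau$ be its $\tau$-neighbourhood. We claim that there are weights $\lambda_W(\mathbf v)\in[0,3/(2D_j)]$, which vanish unless $t_{\mathbf v}\in W^\tau$, such that
$$\sum_{\mathbf v}\lambda_W(\mathbf v)Q(t_{\mathbf v})=\int_WQ\qquad\text{for every polynomial }Q\text{ of degree at most }r.\tag{12}$$

Write $\|\cdot\|_1$ for the norm of $L^1(W)$. By the Markov brothers' inequality, $|Q|\ge\frac12\sup_W|Q|$ on a subinterval of $W$ of length $1/(4r^2)$. Thus $\sup_W|Q|\le8r^2\|Q\|_1$. The same inequality on $W^\tau$ gives
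$$\sup_{W^\tau}|Q|\le\sup_W|Q|+2\tau r^2\sup_{W^\tau}|Q|,$$
so that $\sup_{W^\tau}|Q|\le2\sup_W|Q|$. Consequently $\sup_{W^\tau}|Q'|\le32r^4\|Q\|_1$.

For $z\in W$, define
$$\widetilde Q(z)=\frac1{D(z)}\sum_{\mathbf v}\kappa(z-t_{\mathbf v})Q(t_{\mathbf v}).$$
This is an average of values of $Q$ at points within $\tau$ of $z$. Hence
$$\|\widetilde Q-Q\|_1\le32\tau r^4\|Q\|_1\le\tfrac13\|Q\|_1,\qquad\|\widetilde Q\|_1\ge\tfrac23\|Q\|_1.$$
It follows that $\widetilde Q\mapsto\int_W(Q-\widetilde Q)$ is a well-defined linear functional, of norm at most $1/2$, on a subspace of $L^1(W)$. By the Hahn–Banach theorem, it is represented by a function $\chi$ with $|\chi|\le1/2$. Thus $\int_W(1+\chi)\widetilde Q=\int_WQ$, and (12) holds with
$$\lambda_W(\mathbf v)=\int_W\frac{\kappa(z-t_{\mathbf v})\,(1+\chi(z))}{D(z)}\,\mathrm dz.$$

**Step 3: the gauge.** The weights $\lambda_W$ are nonnegative and sum to $1$. Apply (12) to the Taylor polynomial of degree $r$ of $e^{\rho t}$ at the centre of $W$. This gives
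$$\Big|\sum_{\mathbf v}\lambda_W(\mathbf v)e^{\rho t_{\mathbf v}}-\int_We^{\rho t}\,\mathrm dt\Big|\le\frac{2e^bb^{r+1}}{(r+1)!}\int_We^{\rho t}\,\mathrm dt\le\frac{a\epsilon}{200}\int_We^{\rho t}\,\mathrm dt,$$
because $r\ge\log(1/\epsilon)$ and $\epsilon$ is small. Summing over the integers $j$ with $D_j>0$, define
$$g_+=\frac13\sum_jD_j\,\lambda_{[j,\,j+1]},\qquad g_-=\frac13\sum_jD_j\,\lambda_{[j+y,\,j+y+1]}.$$
For each $\mathbf v$, at most two terms of each sum are nonzero, so $0\le g_\pm\le1$. Let
$$S=\frac1{3Z}\sum_jD_j\int_j^{j+1}e^{\rho t}\,\mathrm dt.$$
Up to relative errors of at most $a\epsilon/200$, we have $G_+=S$ and $G_-=e^{\rho y}S$. By (11), $S\ge c$. Both conditions in (6) follow. ∎

## Appendix C: Proof of Proposition 2

In both cases we will have $M+M'\le C\log\log(1/\epsilon)$. Hence $4^{M+M'}$ and $\Omega$ are bounded by fixed powers of $\log(1/\epsilon)$, whereas $\xi/\epsilon=\epsilon^{1/8}$. In particular, the hypothesis on $\xi$ in Lemma 1 holds.

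### C.1 The anchors

Step 1 uses at most
$$C(M+M')\,\epsilon^{-27/4}\log^3N\le T_\star$$
comparisons, since $\epsilon^{-19/4}\le N^{19/20}$. By (3), there are also enough objects to form the groups.

Let $\xi_1=\xi f_{\min}/(2f_{\max})$. Call the anchors *typical* if, in every group, the empirical distribution function of the qualities is uniformly within $\xi_1$ of $F_q$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this fails with probability at most $N^{-3}$.

Fix typical anchors and any reliabilities. On a pair with $|d|>\xi_1$, every answer is correct with probability at least $F(a\xi_1)\ge\frac12+c\xi$. By Hoeffding's inequality, all such pairs have a correct majority, except with probability $N^{-3}$. In that case
$$F_q(q_j-\xi_1)-\xi_1\le W_j/n_A\le F_q(q_j+\xi_1)+\xi_1.$$
Since $f_{\max}\ge1$, this gives
$$|\widehat q_j-q_j|\le\xi\qquad\text{for every anchor }j.\tag{13}$$

### C.2 The targets

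Fix a target $i$ and a threshold $x$. Consider a batch containing $(i,j)$, with true reference distances $\mathbf d$. Call it *safe* for $(i,x)$ if $\mathcal U$ contains every point of $[-1,1]^{M+1}$ within sup-distance $2\xi$ of $(x-q_j,\mathbf d)$. Safety depends only on the qualities and the design.

**Lemma C.1.** *Suppose that all gauges on $\mathcal U$ have efficiency $\alpha$. Suppose also that, for typical anchors and every $(i,x)$, a random batch of the block of $i$ is safe with probability at least $p$. Take $R=\lceil C\log N/(p\alpha^2\epsilon^2)\rceil$. Then the algorithm achieves $\|\widehat{\mathbf q}-\mathbf q\|_\infty\le\epsilon/4$ except with probability $N^{-2}$, and its complexity is at most*
$$C\Big(1+\frac M{M'}\Big)\frac{T_\star}{p\alpha^2}.$$

*Proof.* The complexity is at most $T_\star+\lceil N/M'\rceil R(M+M')$, which has the stated order.

There are at most $N^2$ choices of $(i,x)$. By the Chernoff bound, for typical anchors each choice has at least $pR/2$ safe batches, except with total probability $N^{-3}$.

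Fix qualities and a design with these properties, and then fix arbitrary reliabilities. Condition on answers in step 1 for which (13) holds. The batches that contribute to $H_i(x)$ are now fixed, and they include all the safe ones. Their contributions are independent and lie in $[-1,1]$.

In each of these batches, $d_0-y$ is within $\xi$ of $q_i-x$. By Lemma 1, every contribution has mean at least $c\alpha\epsilon$ if $q_i\ge x+\epsilon/8$, and at most $-c\alpha\epsilon$ if $q_i\le x-\epsilon/8$. By Hoeffding's inequality, $H_i(x)$ has the sign of $q_i-x$ whenever $|q_i-x|\ge\epsilon/8$, except with total probability $N^{-3}$.

On this event $\widehat q_i\le q_i+\epsilon/8$. If $q_i\ge\epsilon/8$, some threshold in $(q_i-\epsilon/4,\,q_i-\epsilon/8]$ has a positive sum, so $\widehat q_i>q_i-\epsilon/4$. If $q_i<\epsilon/8$, the same inequality follows from $\widehat q_i\ge0$. The total failure probability is at most $4N^{-3}\le N^{-2}$. ∎

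### C.3 Proof of (ii)

Take $M'=M=\lceil C_1\log r\rceil$, and choose $C_0$ so that $2M\le C_0\log\log(1/\epsilon)$. Let $\mathcal U$ consist of all $(y,\mathbf d)$ with $\mathbf d$ spread. Lemma 3 gives $\alpha=c$. We show that we may take $p=1/2$.

For $\omega\ge1$ and any $z$,
$$\int_0^1\sin^2\frac{\omega(q-z)}2\,\mathrm dq\ge\frac12\Big(1-\frac{|\sin(\omega/2)|}{\omega/2}\Big)\ge\frac1{50}.$$
The integrand has total variation at most $\omega/2$ on $[0,1]$. So, for typical anchors and $1\le\omega\le\Omega$, a random reference pair satisfies
$$\mathbb E\sin^2\frac{\omega d_e}2\ge\frac{f_{\min}}{50}-\xi\Omega\ge6c_0.$$

The $M$ reference pairs are drawn independently. Apply Hoeffding's inequality on a grid of mesh $c_0$ in $[1,\Omega]$. For $C_1$ large enough, with probability at least $1-C\Omega e^{-cM}\ge1/2$, the sum in (8) is at least $4c_0M$ at every grid point.

This sum is $M$-Lipschitz in $\omega$, so it is then at least $3c_0M$ on $[1,\Omega]$. For $0\le\omega\le1$, concavity gives $\sin^2(\omega d/2)\ge\omega^2\sin^2(d/2)$. Hence (8) holds with $3c_0$ in place of $c_0$.

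Finally, moving $d_e$ by at most $2\xi$ within $[-1,1]$ changes $\sin^2(\omega d_e/2)$ by at most
$$\xi\min\{|\omega|,\omega^2\}\le\xi\Omega\min\{1,\omega^2\}\le c_0\min\{1,\omega^2\}\qquad(|\omega|\le\Omega).$$
The batch is therefore safe. Lemma C.1 gives complexity $CT_\star$. ∎

### C.4 Proof of (i)

Take $M=m-1$ and $M'=1$, and let $\mathcal U$ be the set of ladders. Lemma 2 gives $\alpha=e^{-Cm}$. We have $\ell\ge\eta_04^{-m}\epsilon$, so $\xi/\ell\to0$ as $\epsilon\to0$, uniformly over the values of $m$ considered here.

Fix $z\in[0,1]$ and $0\le e\le M$. Since $2\cdot4^e\ell\le1/2$, the set
$$\big\{q\in[0,1]:4^e\ell+2\xi\le|z-q|\le2\cdot4^e\ell-2\xi\big\}$$
contains an interval of length $\ell-4\xi$. In a typical group, this interval holds a fraction of the anchors that is at least
$$f_{\min}(\ell-4\xi)-2\xi\ge f_{\min}\ell/2.$$

Apply this with $e=0$ and $z=x$ to the anchor paired with the target. For $e\ge1$, apply it to the second anchor of reference pair $e$, with $z$ the quality of the first anchor. The draws are independent, so a batch is safe with probability at least
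$$p=(f_{\min}\ell/2)^m\ge e^{-Cm^2}\epsilon^{m/(n-1)}.$$
Lemma C.1 gives complexity $e^{Cm^2}T_\star\epsilon^{-\theta_m}$. ∎

## Appendix D: Proof of Proposition 3

Apply Proposition 2(i) with $m=1$ and accuracy $\epsilon_1$, decreasing $\epsilon_0$ if necessary. It uses at most $CN\epsilon_1^{-3}\log N=CT_\star$ comparisons, and gives $\|\mathbf z-\mathbf q\|_\infty\le\epsilon_1/4$ except with probability $N^{-2}$. By Appendix C.1, the three groups of anchors cost at most $T_\star$ comparisons. They are typical and satisfy (13), except with probability $2N^{-3}$.

Condition on a first stage with these properties. For small $\epsilon$, we have $\epsilon_1\le\ell/4$ and $\xi/\ell\to0$. The interval argument of Appendix C.4 then shows that the anchors required in the second stage exist.

For every threshold with $|x-z_i|\le\epsilon_1$, the point $(x-\widehat q_j,\widehat d_1)$ is a ladder for $m=2$. By Lemma 2, it has a gauge of constant efficiency. Thus every second-stage batch of target $i$ contributes to $H_i(x)$.

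Lemma 1 and Hoeffding's inequality hold for any choice of the second-stage reliabilities. They show that each of these sums has the sign of $q_i-x$ whenever $|q_i-x|\ge\epsilon/8$, except with total probability $N^{-3}$. The thresholds used include all those within $\epsilon/4$ of $q_i$. The last paragraph of the proof of Lemma C.1 therefore gives $\|\widehat{\mathbf q}-\mathbf q\|_\infty\le\epsilon/4$.

The second stage uses at most $CT_\star$ comparisons. The total failure probability is at most $N^{-2}+3N^{-3}\le1/N$. ∎

## References

[1] A. Nordio, A. Tarable and E. Leonardi, "Ranking a set of objects using heterogeneous workers: QUITE an easy problem," arXiv:2310.02016, 2023.

[2] E. Christoforou, A. Nordio, A. Tarable and E. Leonardi, "Ranking a set of objects: a graph based least-square approach," arXiv:2002.11590, 2020.

[3] B. Szörényi, R. Busa-Fekete, A. Paul and E. Hüllermeier, "Online rank elicitation for Plackett–Luce: a dueling bandits approach," *NeurIPS*, 2015.

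[4] M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati and V. Ravindrakumar, "The limits of maxing, ranking, and preference learning," *ICML*, 2018.

[5] T. Jin, P. Xu, Q. Gu and F. Farnoud, "Rank aggregation via heterogeneous Thurstone preference models," *AAAI*, 2020.

[6] M. Xu, X. Tan, J. Wu and D. Zhou, "A judge-aware ranking framework for evaluating large language models without ground truth," arXiv:2601.21817, 2026.

[7] S. Yu, Y. Wang, Y. Chen, G. Li and J.-H. Du, "Heterogeneous judge-aware ranking with sensitivity, disagreement, and confidence," arXiv:2605.05073, 2026.

[8] Y. Wu, T. Jin, H. Lou, P. Xu, F. Farnoud and Q. Gu, "Adaptive sampling for heterogeneous rank aggregation from noisy pairwise comparisons," *AISTATS*, 2022.

[9] Y. Yang, A. Chen, L. Orecchia and C. Ma, "Top-$K$ ranking with a monotone adversary," arXiv:2402.07445, 2024.

[10] S. Aiyer and H. Shao, "How many repeated pairwise comparisons are needed for ranking under heterogeneity?" arXiv:2610.10795, 2026.

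[11] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[12] C. F. Manski, "Semiparametric analysis of random effects linear models from binary panel data," *Econometrica*, vol. 55, 1987.

[13] J. Kim and D. Pollard, "Cube root asymptotics," *Annals of Statistics*, vol. 18, 1990.

[14] G. Chamberlain, "Binary response models for panel data: identification and information," *Econometrica*, vol. 78, 2010.

[15] S. Bonhomme, "Functional differencing," *Econometrica*, vol. 80, 2012.

[16] G. Dhaene and M. Weidner, "Approximate functional differencing," arXiv:2301.13736, 2023.

[17] H. O. Fattorini and D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Archive for Rational Mechanics and Analysis*, vol. 43, 1971.

[18] M. Mustață, "Multiplier ideals of hyperplane arrangements," *Transactions of the AMS*, vol. 358, 2006.

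[19] A. M. Odlyzko, "On subspaces spanned by random selections of $\pm1$ vectors," *Journal of Combinatorial Theory, Series A*, vol. 47, 1988.

[20] G. S. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," *Random Structures & Algorithms*, vol. 12, 1998.

[21] H. N. Mhaskar, F. J. Narcowich and J. D. Ward, "Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature," *Mathematics of Computation*, vol. 70, 2001.
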